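# Gradient-Push with Stepsize $p/t$ on a Directed Cycle: Four Random Links per Node Are Necessary and Sufficient for a Size-Independent Mean-Square Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient-push with stepsize $p/t$ on a directed cycle of $n$ nodes, each of which also sends to $m$ uniformly random targets redrawn at every step. An experiment of Nedić and Olshevsky suggested that $m=1$ gives fast convergence. We show that the error moments of order $q\in[1,2]$, taken over the noise and the network, have a sharp threshold at $q_m=m/\operatorname{arccosh}(1+m/2)$. Below the threshold, the $L^q$ error is $O(1/\sqrt{nt}+t^{-1+\epsilon})$ uniformly in $n$, for smooth convex functions with a strongly convex average, bounded noise and data, and large enough $p$. Above it, the error on a noiseless quadratic example stays large for a time doubly exponential in $n$. Since $q_3<2<q_4$, a size-independent mean-square rate holds exactly when $m\ge4$. For $m\le3$, the largest error in a typical run of the example is $n^{1/q_m+o(1)}$.

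## I. Introduction

We consider $n$ nodes that minimize a sum of convex functions, each known to a single node, by exchanging messages over directed links that change with time. The gradient-push method does this by combining local gradient steps with the push-sum protocol of [2]. It is also used to train neural networks [3].

Nedić and Olshevsky [1] analyzed the method for strongly convex functions with Lipschitz gradients and noisy gradient samples. They proved that, with stepsize $p/t$, the iterates stay bounded and converge at rate $O((\ln t)/t)$. For general graphs their constants are at least exponential in $n$, but their simulations were far more favorable. They placed 1000 nodes on a directed cycle and gave each one further link, redrawn at random at every step. The error fell quickly, and they concluded that one long-distance link per node can be enough for fast convergence.

We determine how far the bounds of [1] can be improved on this network, allowing $m$ random links per node. Push-sum contracts in mean square at a rate independent of $n$ for every $m\ge1$, so one might expect the value of $m$ to matter little. In fact the $q$'th moment of the optimization error is governed by

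$$q_m=\frac{m}{\operatorname{arccosh}(1+m/2)},$$

$$q_1\approx1.039,\qquad q_2\approx1.519,\qquad q_3\approx1.915,\qquad q_4\approx2.269 .$$

For smooth strongly convex problems with bounded noise and data, and for $1\le q\le2$ with $q<q_m$, we remove all dependence on $n$ from the constants. For $q>q_m$, we give a quadratic example whose convergence time is doubly exponential in $n$. Thus the conclusion drawn in [1] holds for the mean absolute error, with a margin of four percent in the exponent. For the expected objective value it fails with one, two or three links, and holds with four. Both expectations include the randomness of the network. For $m\le3$ we also find the size of the iterates of the example in a typical run.

The dependence on $t$ in [1] has since been improved. Lin and Liu [4] obtained the rate $O(1/t)$. Spiridonoff, Olshevsky and Paschalidis [5] showed that a variant of the method has a network-independent leading term, and left the length of the transient open. For fixed undirected graphs, the transient is known to be polynomial in $n$ and the inverse spectral gap [6].

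The closest lower bound we know is that of Liang, Huang, Xin and Yuan [7], for nonconvex problems over a fixed directed graph. It covers a general class of methods and is logarithmic in the imbalance of the stationary weights. Wang, He, Alghunaim and Yuan [8] show that a different method, Push-Pull, can lose its linear speedup on periodic graphs. A modified subgradient-push on random graphs is analyzed in [9]. To our knowledge, neither a moment threshold nor a size-independent bound was known for the present network.

Several of our ideas have precedents. Overly large initial steps are known to inflate the constants of centralized stochastic gradient descent [10]. Moments dominated by rare regions of a random medium are familiar from the parabolic Anderson model [11]. We use the duality between splitting mass and averaging [12], with a test function suggested by an identity for the Dirichlet distribution [13]. The main new step is Lemma 2, which produces the exact constant $q_m$ uniformly in $n$.

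Section II describes the problem and states the results. Sections III, IV and V contain the proofs, and Section VI concludes.

**Notation:** Nodes are elements of $\mathbb Z_n$, with $n\ge3$. Vectors in $\mathbb R^d$ are in boldface, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and a prime denotes transposition. For a random family $\xi=(\xi_i)$ of scalars or vectors indexed by the nodes, we write

$$\bar\xi=\frac1n\sum_i\xi_i,\qquad \|\xi\|_{(q)}=\Big(\frac1n\sum_i\mathbb E\|\xi_i\|^q\Big)^{1/q}.$$

The constant $C$ may change from line to line. It may depend on $m$, on the exponents in use, and on the parameters $p,\mu,M,b$ below. It never depends on $n$, $d$, the nodes or the times.

## II. Problem, Algorithm and Main Results

The nodes wish to minimize $F(\mathbf z)=\sum_if_i(\mathbf z)$ over $\mathbb R^d$. At time $t$, node $j$ sends equal shares to itself, to $j+1$, and to targets $\rho_{j1}(t),\dots,\rho_{jm}(t)$. The targets are uniform on $\mathbb Z_n$ and independent of each other and of the past. Coinciding links are counted with multiplicity. With $\kappa=m+2$, the column-stochastic mixing matrix is

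$$A_{ij}(t)=\frac{1_{\{i=j\}}+1_{\{i=j+1\}}+\#\{l:\rho_{jl}(t)=i\}}{\kappa}.$$

Every graph in the sequence is strongly connected. The first experiment of [1] has $m=1$.

Starting from $y_i(0)=1$, the method performs the updates

$$\begin{aligned}
\mathbf w_i(t+1)&=\sum_jA_{ij}(t)\mathbf x_j(t), & y_i(t+1)&=\sum_jA_{ij}(t)y_j(t),\\
\mathbf z_i(t+1)&=\frac{\mathbf w_i(t+1)}{y_i(t+1)}, & \mathbf x_i(t+1)&=\mathbf w_i(t+1)-\alpha(t+1)\mathbf g_i(t+1).
\end{aligned}$$

Here $\alpha(t)=p/t$, and $\mathbf g_i(t)=\nabla f_i(\mathbf z_i(t))+\mathbf N_i(t)$ is a noisy gradient. The averaged output of [1] is

$$\widehat{\mathbf z}_i(t)=\frac{2}{t(t-1)}\sum_{s=1}^t(s-1)\mathbf z_i(s),\qquad t\ge2 .$$

**Assumption 1.**

(a) Each $f_i$ is convex with $M$-Lipschitz gradient. The function $F/n$ is $\mu$-strongly convex with minimizer $\mathbf z^*$, and $p\mu\ge4$.

(b) Given the past, the vectors $\mathbf N_i(t)$, $i\in\mathbb Z_n$, are independent and have zero mean.

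(c) The norms $\|\mathbf N_i(t)\|$, $\|\nabla f_i(\mathbf z^*)\|$ and $\|\mathbf x_i(0)-\mathbf z^*\|$ are at most $b$.

The condition on $p$ is the one used in [1]. Our first result concerns moments below the threshold.

**Theorem 1.** *Suppose Assumption 1 holds. Let $1\le q\le2$, $q<q_m$ and $0<\epsilon<1$. Then, for all $n$ and all $t\ge2$,*

$$\|\mathbf z(t)-\mathbf z^*\|_{(q)}+\|\widehat{\mathbf z}(t)-\mathbf z^*\|_{(q)}\le C\Big(\frac1{\sqrt{nt}}+\frac1{t^{1-\epsilon}}\Big),$$

*where $C$ depends only on $m,q,\epsilon,p,\mu,M,b$.*

For $m\ge4$, the mean-square error therefore has the centralized order $1/(nt)$ after $n^{1+o(1)}$ steps.

The lower bounds use the following problem.

**Example 1.** Let $d=1$, $f_i(z)=hz^2/2$ and $x_i(0)=1$ for all $i$, with no gradient noise. The common curvature $h$ is drawn once, uniformly from $[1,2]$, independently of the network.

Here $z^*=0$. If $p\ge4$, every value of $h$ satisfies Assumption 1 with $\mu=b=1$ and $M=2$.

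**Theorem 2.** *Let $m\ge1$, $p>0$ and $q>q_m$. There are $c>0$ and $n_0$ such that, in Example 1,*

$$\min\big\{\mathbb E|z_i(t)|^q,\ \mathbb E|\widehat z_i(t)|^q\big\}\ge\exp\big(c\min\{t,n\}^2\big)$$

*for all $n\ge n_0$, all nodes $i$, and all $t$ with $n_0\le t\le\exp(e^{cn})$.*

**Corollary 1.** *Fix $\mu=b=1$, $M=2$, $p\ge4$ and $\eta\in(0,1)$. Let $T_n$ be the first time from which $\|\widehat{\mathbf z}(t)-\mathbf z^*\|_{(2)}\le\eta$ holds for every problem satisfying Assumption 1. If $m\le3$, then $\ln\ln T_n=\Theta(n)$. If $m\ge4$, then $T_n$ is bounded independently of $n$.*

The network realizations responsible for Theorem 2 are rare. The same threshold also determines how large the iterates become in a typical run, which is the quantity bounded in Theorem 2 of [1].

**Theorem 3.** *Let $m\le3$, $p\ge4$ and $\epsilon>0$. In Example 1, with probability tending to one as $n\to\infty$,*

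$$n^{1/q_m-\epsilon}\le\sup_{t\ge1}\max_i|z_i(t)|\le n^{1/q_m+\epsilon}.$$

For $m=1$ the exponent is $2\ln\frac{1+\sqrt5}2\approx0.962$.

We give an informal explanation of the threshold. Put

$$a=\operatorname{arccosh}(\kappa/2),\qquad\text{so that}\qquad q_m=m/a .$$

Suppose the random links keep missing an arc of $2W$ nodes that moves along the cycle at speed $1/2$. This has probability about $e^{-2mW}$ per step. The weight $y_i$ at the center of the arc falls to about $e^{-2aW}$. Since the effective stepsize of a node is $\alpha(t)/y_i(t)$, each step multiplies the error by about $e^{2aW}$. The $q$'th moment grows when $qa>m$. Theorem 1 shows that, for $q\le 2$, no other behavior of the network lowers this threshold.

## III. Proof of Theorem 1

We first outline the argument. An error is amplified only when it passes through a node of small weight, so we need to bound the probability that a path meets small weights at many prescribed times. We run the transposed dynamics on a positive test vector and show that the product of its entries tends to grow, at a rate set by the spread of those entries. This gives the joint tail bound. A bound on the amplification follows, and we finish by comparing the method with centralized gradient descent.

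Write $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(s,s)=I$. Then $y(t)=\Phi(t,0)\mathbf 1$ and $\sum_iy_i(t)=n$. The vector $\Phi(t,s)\mathbf 1$ has the law of $y(t-s)$, and the law of the network is invariant under rotations of the cycle.

**Lemma 1.** *Let $t\ge s\ge0$.*

*(a) We have $[\Phi(t,s)]_{ii}\ge\kappa^{-n}$. In particular, $\kappa^{-n}\le y_i(t)\le n$.*

*(b) For every $k\ge1$, we have $\mathbb E\,y_i(t)^k\le C$.*

*(c) For every $q\in(1,2]$ there is $\lambda<1$, depending only on $q$, such that*

$$\|\Phi(t,s)\xi\|_{(q)}\le2\lambda^{t-s}\|\xi\|_{(q)}$$

*whenever $\sum_i\xi_i=0$ and $\xi$ is independent of $\Phi(t,s)$.*

**Proof.** (a) If $t-s\le n$, use the self-loops. Otherwise, every entry of $\Phi(t,t-n)$ is at least $\kappa^{-n}$, and $\Phi(t-n,s)$ is column-stochastic.

(b) Let $k$ be an integer and $S_k(t)=\frac1n\sum_iy_i(t)^k$. We have $\kappa y_i(t+1)=y_i(t)+y_{i-1}(t)+V_i$, where $V_i=\sum_{j,l}y_j(t)1_{\{\rho_{jl}(t)=i\}}$. By independence of the targets,

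$$\mathbb E[V_i^k\mid y(t)]\le\sum_{\mathcal P}\prod_{B\in\mathcal P}mS_{|B|}(t),$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$. Since $S_0=S_1=1$, log-convexity shows that $S_j$ is nondecreasing in $j$ and that $S_jS_l\le S_{j+l-1}$ for $j,l\ge1$. The binomial expansion therefore gives

$$\mathbb E[S_k(t+1)\mid y(t)]\le\frac{2^k+m}{\kappa^k}S_k(t)+CS_{k-1}(t).$$

For $k\ge2$ the first coefficient is less than one. The claim follows by induction on $k$ and rotation invariance.

(c) The second-moment computation is as in [2]. For a fixed scalar family $\xi$ with zero sum, the random links contribute to $A(t)\xi$ a vector with zero mean and total variance at most $m\|\xi\|^2/\kappa^2$. Hence

$$\mathbb E\|A(t)\xi\|^2\le\frac{4+m}{\kappa^2}\|\xi\|^2\le\frac59\|\xi\|^2 .$$

The linear map $\xi\mapsto\Phi(t,s)(\xi-\bar\xi\mathbf 1)$ thus has norm at most $(5/9)^{(t-s)/2}$ for $q=2$. Its norm is at most $2$ for $q=1$. The Riesz–Thorin theorem gives the claim for scalars. For vectors, apply the scalar bound to their inner products with a standard Gaussian vector and average the $q$'th powers. For random $\xi$, condition on $\xi$. ∎

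We now state the main inequality. For a positive vector $v\in\mathbb R^n$, let

$$\Psi(v)=\prod_jv_j^{-1},\qquad\operatorname{osc}(v)=\ln\frac{\max_jv_j}{\min_jv_j}.$$

Put $\bar q=\min\{q_m,2.1\}$. Define $\theta=q_m/\tanh a$ for $m\le3$, and $\theta=2.1$ for $m\ge4$. The first three values of $\theta$ are approximately $1.394$, $1.754$ and $2.089$. In all cases $1<\bar q\le\theta\le2.1$.

**Lemma 2.** *For every $q\in(0,\bar q)$ there is $C$ such that, for all $n$ and all positive $v$,*

$$\mathbb E\,\Psi(A(t)'v)^\theta\le\Psi(v)^\theta\min\big\{1,\ Ce^{-q\operatorname{osc}(v)}\big\}.$$

The proof needs two deterministic lemmas. Set

$$\omega=\frac m\kappa,\qquad\tau=\frac\theta m,\qquad\chi(x)=(1-\omega+\omega e^x)^{-\tau},\qquad\gamma=1-\tau\ln\frac\kappa2 .$$

The function $\chi$ decreases from $\bar\chi:=e^{1-\gamma}$ to $0$, and $\chi(0)=1$. Our choice of $\theta$ ensures that

$$\gamma+\tau\ln\cosh s\ge\frac{\bar q}{m}\,s\qquad\text{for all }s\ge0. \tag{1}$$

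Indeed, for $m\le3$ the left side is convex and the right side is its tangent at $s=a$. For $m\ge4$, use $2\cosh s\ge e^s$ and $m\ge2.1\ln\kappa$. In particular, $\gamma\ge0$.

**Lemma 3.** *There is $c_0>0$, depending only on $m$, such that any real numbers $\ell_1,\dots,\ell_N$ satisfy*

$$\sum_{j=1}^N\ln\Big(\frac1N\sum_{i=1}^N\chi(\ell_i-\ell_j)\Big)\le-c_0N_*,$$

*where $N_*$ counts the $\ell_j$ at distance more than $1$ from a fixed median.*

**Proof.** We first find $r\in[0.87,1.05]$ and an odd increasing function $\psi:\mathbb R\to(-1,1)$, concave on $[0,\infty)$, such that $\chi\le(1-\psi)^r$.

For $m=1$, the arithmetic–geometric mean inequality gives $(2+e^x)/3\ge((1+e^x)/2)^{2/3}$. So we may take $\psi(x)=\tanh(x/2)$ and $r=2\theta/3$.

For $m\ge2$, take $r=\theta/2$, so that $\chi=\chi_0^r$ with $\chi_0(x)=(1-\omega+\omega e^x)^{-2/m}$. Let $\psi=1-\chi_0$ on $[0,\infty)$, and extend it as an odd function. The derivative of $\ln|\chi_0'(x)|$ is $1-\sigma(x)/\omega$, where $\sigma(x)=\omega e^x/(1-\omega+\omega e^x)$. It is nonpositive for $x\ge0$, which proves concavity. Moreover, since $\omega\ge1/2$,

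$$\sigma(x)+\sigma(-x)=1+\frac{2\omega-1}{(1-\omega)^2+\omega^2+2\omega(1-\omega)\cosh x}\le2\omega .$$

Integrating gives $|\chi_0'(-x)|\le|\chi_0'(x)|$ for $x\ge0$. Integrating again gives $\chi_0\le1-\psi$ on all of $\mathbb R$.

Apply Bernoulli's inequality to $(1-\psi)^r$ if $r\le1$, and to $(1-\psi)^{r-1}$ if $r>1$. In both cases,

$$\chi\le1-r\psi+\psi^2/20. \tag{2}$$

Let $X,X',X''$ be independent uniform samples from the list $\ell_1,\dots,\ell_N$. Put $P_k=\mathbb E[\psi(X'-X)^k\mid X]$ and $\mathcal E=\mathbb EP_2$. Then $\mathbb EP_1=0$ and $\mathbb EP_2^2\le\mathcal E$. We claim that

$$\mathbb EP_1^2\ge\mathcal E/3. \tag{3}$$

Sort the three samples. Let $u,v$ be the values of $\psi$ at the two consecutive gaps, and let $z$ be its value at their sum. By symmetry,

$$\mathbb EP_1^2=\tfrac13\mathbb E[uz+vz-uv],\qquad\mathcal E=\tfrac13\mathbb E[u^2+v^2+z^2].$$

Monotonicity and concavity give $\max\{u,v\}\le z\le u+v$. Thus $s_1=z-u$ and $s_2=z-v$ are nonnegative, with $s_1+s_2\le z$. It follows that

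$$3(uz+vz-uv)-(u^2+v^2+z^2)=2z(s_1+s_2)-s_1^2-s_2^2-3s_1s_2\ge0,$$

which proves (3).

Let $V=-rP_1+P_2/20$. By (2), $\mathbb E[\chi(X'-X)\mid X]\le1+V$, and so $-1<V\le1.1$. On this range, $\ln(1+V)\le V-V^2/4$. By (3) and the triangle inequality in $L^2$,

$$\mathbb E\ln(1+V)\le\frac{\mathcal E}{20}-\frac14\Big(\frac{0.87}{\sqrt3}-\frac1{20}\Big)^2\mathcal E\le-\frac{\mathcal E}{1000}.$$

Each of the $N_*$ exceptional points is at distance more than $1$ from at least half of the list. Hence $\mathcal E\ge\psi(1)^2N_*/(2N)$, and the lemma follows. ∎

The constant $c_0$ is not sharp. The next lemma recovers the sharp constant $\gamma$, outside a negligible set of values. Given $\ell_1,\dots,\ell_n$, define the nondecreasing function

$$Q(x)=\ln\Big(\frac1n\sum_i\chi(\ell_i-x)\Big)\le1-\gamma .$$

In Lemma 4 and in the proof of Lemma 2, asymptotic notation refers to $K\to\infty$ and is uniform in $n$ and in the $\ell_j$.

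**Lemma 4.** *Suppose that all but $O(K)$ of the $\ell_j$ lie in $[-1,1]$. Put $\widehat Q_j=\max\{Q(\ell_j),-4\ln K\}$. There is a union $\mathcal Z$ of $o(K)$ intervals, of total length $o(K)$, such that*

$$\sum_j\widehat Q_j\le-\gamma\,\#\{j:\ell_j\notin\mathcal Z\}+o(K).$$

**Proof.** *Case 1: $n\le K^4$.* Here $Q(\ell_j)\ge-\ln n$, so $\widehat Q_j=Q(\ell_j)$. Choose $\Delta=O(\ln K)$ with $\chi(\Delta)\le K^{-8}$.

Cut the line at the points $(k+u)\sqrt K$, $k\in\mathbb Z$, where $u\in[1/4,3/4]$. For large $K$, no point of $[-1,1]$ is within $\Delta$ of a cut. By averaging over $u$, we can arrange that only $O(\sqrt K\ln K)$ of the $\ell_j$ are within $\Delta$ of a cut.

The cuts divide the indices into nonempty groups $\mathcal G_1,\mathcal G_2,\dots$, listed from lowest to highest. Let $\nu_k=|\mathcal G_k|$ and $N_k=\nu_1+\dots+\nu_k$. For $j\in\mathcal G_k$, put

$$B_j=N_{k-1}\bar\chi+\sum_{i\in\mathcal G_k}\chi(\ell_i-\ell_j)\ge1 .$$

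The higher groups contribute at most $n$ to $\sum_i\chi(\ell_i-\ell_j)$. They contribute at most $1/n$ unless $\ell_j$ is within $\Delta$ of a cut. Therefore

$$\sum_jQ(\ell_j)\le\sum_j\ln\frac{B_j}n+o(K)=\sum_kE_k+o(K),$$

where

$$E_k=\sum_{j\in\mathcal G_k}\ln\frac{B_j}{N_k}+N_{k-1}\ln\frac{N_{k-1}}{N_k}.$$

The equality follows by telescoping $N_k\ln N_k$, with $0\ln0=0$.

Apply Lemma 3 to the values in $\mathcal G_k$ together with $N_{k-1}$ copies of a number tending to $-\infty$. In the limit, this gives $E_k\le0$. Also, $B_j\le N_k\bar\chi$ and $\ln(N_{k-1}/N_k)\le-\nu_k/N_k$, so

$$E_k\le\nu_k(-\gamma+\nu_k/N_k). \tag{4}$$

At most $1+K^{1/4}\ln n$ groups have $\nu_k>K^{-1/4}N_k$, because each such group after the first increases $\ln N_k$ by at least $K^{-1/4}$. Let $\mathcal Z$ consist of their intervals and the interval containing $[-1,1]$. Its length is $O(K^{3/4}\ln K)$.

Use $E_k\le0$ for the groups in $\mathcal Z$, and (4) for the others. The latter contain $O(K)$ indices in total, so the claim follows.

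*Case 2: $n>K^4$.* Define $\Delta$ by $\chi(\Delta+1)=1/K$, so that $\Delta=\Theta(\ln K)$. Let $\mathcal Z=[-\Delta,\Delta]$, $\mathcal G=\{j:\ell_j\in\mathcal Z\}$ and $\nu=n-|\mathcal G|=O(K)$.

For $j\in\mathcal G$, put $B_j=\sum_{i\in\mathcal G}\chi(\ell_i-\ell_j)$. At least $n/2$ values lie in $[-1,1]$. Thus $B_j\ge n/(2K)$, and $B_j\ge n\chi(2)/2$ if $|\ell_j|\le1$. In particular, for $j\in\mathcal G$,

$$\widehat Q_j=Q(\ell_j)\le\ln\frac{B_j}{|\mathcal G|}-\frac\nu n+\frac1{B_j}\sum_{i\notin\mathcal G}\chi(\ell_i-\ell_j).$$

Sum over $j\in\mathcal G$. The first terms have a nonpositive sum by Lemma 3. The second terms sum to $-\nu+\nu^2/n$. In the third terms, the indices with $|\ell_j|>1$ contribute $O(K^3/n)$. Consequently,

$$\sum_j\widehat Q_j\le\sum_{i\notin\mathcal G}\big[\widehat Q_i-1+C\chi(\ell_i-1)\big]+O(1).$$

If $\ell_i>\Delta$, the bracket is at most $-\gamma+o(1)$. If $\ell_i<-\Delta$, then $e^{Q(\ell_i)}\le\chi(\Delta-1)+O(K/n)=o(1)$, so the bracket tends to $-\infty$ uniformly. There are $O(K)$ brackets, and the claim follows. ∎

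**Proof of Lemma 2.** Let $\ell_j=\ln v_j$, $K=\operatorname{osc}(v)$ and $\tilde v_j=(v_j+v_{j+1})/2$. By the arithmetic–geometric mean inequality,

$$[A(t)'v]_j\ge\prod_{l=1}^m\big((1-\omega)\tilde v_j+\omega v_{\rho_{jl}(t)}\big)^{1/m}.$$

Define

$$\varphi(u)=\ln\Big(\frac1n\sum_i\big((1-\omega)u+\omega v_i\big)^{-\tau}\Big)=Q(\ln u)-\tau\ln u .$$

Independence of the targets gives

$$\frac{\mathbb E\,\Psi(A(t)'v)^\theta}{\Psi(v)^\theta}\le\exp\Big(m\sum_jU_j\Big),\qquad U_j=\varphi(\tilde v_j)+\tau\frac{\ell_j+\ell_{j+1}}2 .$$

A sum of log-convex functions is log-convex, so $\varphi$ is convex. Hence

$$U_j\le\tfrac12\big(Q(\ell_j)+Q(\ell_{j+1})\big). \tag{5}$$

With $s_j=|\ell_j-\ell_{j+1}|/2$, we also have

$$U_j=Q(\ln\tilde v_j)-\tau\ln\cosh s_j\le\max\{Q(\ell_j),Q(\ell_{j+1})\}-\tau\ln\cosh s_j. \tag{6}$$

By (5) and Lemma 3, $\sum_jU_j\le-c_0N_*\le0$. It remains to prove that

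$$\sum_jU_j\le-\frac{\bar q}mK+o(K). \tag{7}$$

This is immediate if $c_0N_*\ge\bar qK/m$. Otherwise, rescale $v$ so that the median of the $\ell_j$ is zero, and take $\mathcal Z$ from Lemma 4.

Call the closed interval between $\ell_j$ and $\ell_{j+1}$ the span of edge $j$. A node where $v$ is smallest and a node where it is largest divide the cycle into two arcs. The spans of each arc cover $[\min\ell,\max\ell]$. From each arc, choose a minimal family of edges whose spans cover $[\min\ell,\max\ell]\setminus\mathcal Z$. Let $\mathcal S$ be the union of the two families.

By minimality, no chosen span is contained in $\mathcal Z$, and no point belongs to more than four chosen spans. We obtain three estimates:

- Each family covers length $K-o(K)$, so $\sum_{j\in\mathcal S}s_j\ge K-o(K)$.
- The value $\widehat Q_j$ is a monotone function of $\ell_j$ whose range has length $O(\ln K)$. Hence $\sum_{j\in\mathcal S}|\widehat Q_j-\widehat Q_{j+1}|=O(\ln K)$.
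- A chosen span that meets $\mathcal Z$ contains a boundary point of $\mathcal Z$, so there are $o(K)$ such spans. Each node lies on two edges, and hence $\#\{j:\ell_j\notin\mathcal Z\}\ge|\mathcal S|-o(K)$.

Use (6) on $\mathcal S$ and (5) elsewhere. With Lemma 4, this gives

$$\sum_jU_j\le\sum_j\widehat Q_j-\sum_{j\in\mathcal S}\tau\ln\cosh s_j+o(K)\le-\sum_{j\in\mathcal S}(\gamma+\tau\ln\cosh s_j)+o(K).$$

Now (1) yields (7). ∎

We next turn Lemma 2 into tail bounds. Let $J(t,\delta)$ be the diagonal matrix with entries $1_{\{y_i(t)\le\delta\}}$.

**Lemma 5.** *(a) For every $k\ge1$, we have $\mathbb E\,y_i(t)^{-k}\le C$.*

*(b) For every $q\in(0,\bar q)$ there is $C$ such that, for all $k$, all $0\le t_0<\dots<t_k$ and all $\delta_1,\dots,\delta_k>0$,*

$$\mathbb E\big[J(t_k,\delta_k)\Phi(t_k,t_{k-1})\cdots J(t_1,\delta_1)\Phi(t_1,t_0)\mathbf 1\big]_i\le\prod_{l=1}^kC\delta_l^q .$$

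**Proof.** Choose $\tilde q\in(q,\bar q)$ and let $\vartheta=\theta q/\tilde q$, so that $q\le\vartheta<\theta$. Put

$$H(v,y)=(v'y/n)^{-\vartheta n}.$$

The arithmetic–geometric mean inequality gives $H(v,y(t))\le\Psi(\Phi(t,0)'v)^\vartheta$. By Lemma 2 and Jensen's inequality,

$$\mathbb EH(v,y(t))\le\Psi(v)^\vartheta. \tag{8}$$

Let $\Phi=\Phi(t,s)$ with $t>s$. Apply Lemma 2 with exponent $\tilde q$ to the factor $A(t-1)'$, and with the bound $1$ to the other factors of $\Phi'$. Hölder's inequality and Lemma 1(b) then give

$$\mathbb E\big[[\Phi\mathbf 1]_i\,\Psi(\Phi'v)^\vartheta\big]\le C\Psi(v)^\vartheta e^{-q\operatorname{osc}(v)}. \tag{9}$$

Given $i$ and $\delta$, form $v^+$ from $v$ by replacing $v_i$ with $\max\{v_i,\delta^{-1}\min_jv_j\}$. If $y_i(t)\le\delta$, then

$$(v^+)'y(t)\le v'y(t)+\min_jv_j\le(1+1/n)\,v'y(t).$$

Therefore

$$1_{\{y_i(t)\le\delta\}}H(v,y(t))\le e^\theta H(v^+,y(t)). \tag{10}$$

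If the minimum of $v$ is attained away from $i$, then $\operatorname{osc}(v^+)\ge\ln(1/\delta)$. Otherwise $\Psi(v^+)=\min\{1,\delta\}\Psi(v)$. In either case,

$$\Psi(v^+)^\vartheta e^{-q\operatorname{osc}(v^+)}\le\delta^q\Psi(v)^\vartheta. \tag{11}$$

For (b), let $\pi^{(0)}=\mathbf 1$ and $\pi^{(l)}=J(t_l,\delta_l)\Phi(t_l,t_{l-1})\pi^{(l-1)}$. We show by induction that, for all $i$ and all positive $v$,

$$\mathbb E\big[\pi^{(l)}_iH(v,y(t_l))\big]\le\Gamma_l\Psi(v)^\vartheta,\qquad\Gamma_l=\prod_{j\le l}C\delta_j^q .$$

The case $l=0$ is (8). For $l\ge1$, the matrix $\Phi=\Phi(t_l,t_{l-1})$ is independent of $(\pi^{(l-1)},y(t_{l-1}))$. By (10) and the induction hypothesis, the left side is at most

$$e^\theta\,\mathbb E\sum_j\Phi_{ij}\pi_j^{(l-1)}H(\Phi'v^+,y(t_{l-1}))\le e^\theta\Gamma_{l-1}\mathbb E\big[[\Phi\mathbf 1]_i\Psi(\Phi'v^+)^\vartheta\big].$$

Relations (9) and (11) complete the induction. Taking $v=\mathbf 1$ proves (b).

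For (a), fix a positive integer $l$. If $t<l$ or $n<l$, then $y_i(t)\ge\kappa^{-l}$. Otherwise, all entries of $\Phi(t,t-l)'\mathbf 1^+$ are at least $1$, and those at $i,i-1,\dots,i-l+1$ are at least $\kappa^{-l}/\delta$. By (10) and (8),

$$\mathbb P(y_i(t)\le\delta)\le e^\theta\,\mathbb E\,\Psi(\Phi(t,t-l)'\mathbf 1^+)^\vartheta\le e^\theta(\kappa^l\delta)^{l\vartheta}.$$

Taking $l>k/\vartheta$ proves (a). ∎

We can now bound the amplification of errors. Let $R(t)$ be diagonal with entries $\max\{1,M\alpha(t)/y_i(t)\}$. Put

$$\Pi(t,s)=R(t)A(t-1)\cdots R(s+1)A(s),\qquad\Pi(s,s)=I .$$

**Lemma 6.** *For $1\le q<\bar q$ and all $t\ge s$, we have $\|\Pi(t,s)\mathbf 1\|_{(q)}\le C$.*

**Proof.** Choose $q<r<\tilde r<\bar q$, and define $\Pi_r$ by replacing each $R(u)$ in $\Pi(t,s)$ with $R(u)^r$. Entrywise,

$$R(u)^r\le I+\sum_{k\ge0}e^{r(k+1)}J(u,M\alpha(u)e^{-k}).$$

Expand the product, and apply Lemma 5(b) with exponent $\tilde r$ to each term. Column-stochasticity and rotation invariance give

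$$\mathbb E[\Pi_r\mathbf 1]_i=\frac1n\mathbb E\,\mathbf 1'\Pi_r\mathbf 1\le\prod_{u\ge1}\big(1+C\alpha(u)^{\tilde r}\big)\le C,$$

because $\tilde r>1$. Hölder's inequality, applied to the sum over paths, gives

$$[\Pi(t,s)\mathbf 1]_i\le[\Phi(t,s)\mathbf 1]_i^{1-1/r}[\Pi_r\mathbf 1]_i^{1/r}.$$

A second use of Hölder's inequality, with Lemma 1(b), finishes the proof. ∎

**Proof of Theorem 1.** Increasing $q$ slightly if necessary, we may assume $1<q\le2$ and $q<\bar q$. Replacing $\mathbf x_i(t)$ by $\mathbf x_i(t)-y_i(t)\mathbf z^*$, we may assume $\mathbf z^*=0$.

For $\beta>0$, the map $\mathbf z\mapsto\mathbf z-\beta\nabla f_i(\mathbf z)$ is Lipschitz with constant $\max\{1,\beta M\}$. Taking $\beta=\alpha(t)/y_i(t)$ gives

$$\|\mathbf x_i(t)\|\le R_{ii}(t)\|\mathbf w_i(t)\|+2b\alpha(t).$$

Iterating, and using $R(t)\ge I$, we obtain

$$\|\mathbf w_i(t)\|\le b[\Pi(t,0)\mathbf 1]_i+2b\sum_{s=1}^{t-1}\alpha(s)[\Pi(t,s)\mathbf 1]_i .$$

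Fix $r\in(q,\bar q)$. Apply Lemma 6 with an exponent slightly above $r$, and then Hölder's inequality and Lemma 5(a). Since $\|\mathbf g_i(t)\|\le M\|\mathbf z_i(t)\|+2b$, this yields

$$\|\mathbf w(t)\|_{(r)}+\|\mathbf z(t)\|_{(r)}+\|\mathbf g(t)\|_{(r)}\le C\ln(t+1). \tag{12}$$

We next bound the disagreement $\zeta_i(t)=\mathbf z_i(t)-\bar{\mathbf x}(t-1)$. Put $\mathbf e(0)=\mathbf x(0)$ and $\mathbf e(s)=-\alpha(s)\mathbf g(s)$ for $s\ge1$. Then

$$y_i(t)\zeta_i(t)=\sum_{s=0}^{t-1}\big[\Phi(t,s)\big(\mathbf e(s)-y(s)\bar{\mathbf e}(s)\big)\big]_i .$$

The family $\mathbf e(s)-y(s)\bar{\mathbf e}(s)$ has zero sum and is independent of $\Phi(t,s)$. By (12) and Lemma 1(b), its $(q)$-norm is at most $C\ln(s+2)/(s+1)$. Lemma 1(c) therefore bounds the $(q)$-norm of the left side by $C\ln(t+1)/t$.

Since $\bar{\mathbf x}(t-1)=\bar{\mathbf w}(t)$, relation (12) also gives $\|\zeta(t)\|_{(r)}\le C\ln(t+1)$. Split according to whether $y_i(t)\ge t^{-\epsilon/2}$. By Hölder's inequality and Lemma 5(a),

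$$\|\zeta(t)\|_{(q)}\le C\ln(t+1)\Big(t^{\epsilon/2-1}+\mathbb P\big(y_i(t)<t^{-\epsilon/2}\big)^{1/q-1/r}\Big)\le Ct^{\epsilon-1}. \tag{13}$$

Finally, let $f=F/n$ and $\mathbf u(0)=\bar{\mathbf x}(0)$, and define the centralized iterates

$$\mathbf u(t)=\mathbf u(t-1)-\alpha(t)\big(\nabla f(\mathbf u(t-1))+\bar{\mathbf N}(t)\big).$$

The average $\bar{\mathbf x}(t)$ obeys the same recursion, with an additional term of norm at most $\alpha(t)\frac Mn\sum_i\|\zeta_i(t)\|$. For $t\ge pM$, the gradient step on $f$ contracts by the factor $1-p\mu/t\le1-4/t$. The earlier steps affect only the constant. Thus (13) gives

$$\big(\mathbb E\|\bar{\mathbf x}(t)-\mathbf u(t)\|^q\big)^{1/q}\le Ct^{\epsilon-1},$$

and hence

$$\|\mathbf z(t)-\mathbf u(t-1)\|_{(q)}\le Ct^{\epsilon-1}. \tag{14}$$

The same contraction shows that $\|\mathbf u(t)\|\le C$ always. For $t\ge pM$, it also gives

$$\mathbb E\|\mathbf u(t)\|^2\le(1-4/t)^2\,\mathbb E\|\mathbf u(t-1)\|^2+\frac{p^2b^2}{nt^2}.$$

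Consequently $\mathbb E\|\mathbf u(t)\|^2\le C(1/(nt)+t^{-2})$. Together with (14), this proves the bound for $\mathbf z(t)$. The bound for $\widehat{\mathbf z}(t)$ follows from the triangle inequality. ∎

**Remark.** By Lemma 1(a), $\prod_t\max_iR_{ii}(t)\le\exp(pM\kappa^n)$. So Lemma 6 holds for every exponent if its constant is multiplied by this factor. The preceding proof then gives the bound of Theorem 1 for $q=2$ and every $m$, with $C=\exp(e^{O(n)})$.

## IV. Proof of Theorem 2

We make the moving arc of Section II precise. The difficulty is that amplified errors alternate in sign and could cancel, either immediately or much later. We handle this by viewing the iterates as polynomials in the curvature $h$. At $h=-1$ no cancellation is possible, and a minimum modulus theorem transfers the resulting bound to most of $[1,2]$.

Fix the graph sequence. In Example 1,

$$z_i(t;h)=\frac1{y_i(t)}\sum_{i_0,\dots,i_t=i}\ \prod_{s=0}^{t-1}A_{i_{s+1}i_s}(s)\prod_{s=1}^{t-1}\Big(1-\frac{h\alpha(s)}{y_{i_s}(s)}\Big). \tag{15}$$

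Define

$$L(t)=1+\sum_{s=1}^{t-1}\min\Big\{1,\frac{\alpha(s)}{\min_jy_j(s)}\Big\}\le t .$$

**Lemma 7.** *Let $P(h)$ be $z_i(t;h)$ or $\widehat z_i(t;h)$, and let $0<\eta<1$. For all $h\in[1,2]$ outside a set of measure at most $\eta$,*

$$\ln|P(h)|\ge\ln P(-1)-CL(t)\ln(e/\eta).$$

**Proof.** We use the following result [14, Chapter I, Theorem 11]. Let $G$ be holomorphic on $|z|\le2eR$ with $G(0)=1$, and let $0<\eta_0<3e/2$. Then

$$\ln|G(z)|\ge-\Big(2+\ln\frac{3e}{2\eta_0}\Big)\ln\max_{|u|=2eR}|G(u)|$$

for $|z|\le R$, outside a family of discs whose radii sum to at most $4\eta_0R$.

Take $G(z)=P(z-1)/P(-1)$, $R=3$ and $\eta_0=\eta/24$. If $|z|\le6e$, then $h=z-1$ satisfies $|h|\le18$. For such $h$ and every $\beta\ge0$,

$$|1-h\beta|\le(1+\beta)e^{17\min\{1,\beta\}}.$$

By (15), $|G(z)|\le e^{17L(t)}$ on $|z|\le6e$, and the lemma follows. ∎

Fix integers $W\ge2$ and $T\ge1$ with $4W\le n$, and a node $j_0$. Put $j_t=j_0+\lfloor t/2\rfloor$. Let $\mathcal T$ be the event that, for $t=1,\dots,T$, no random link of $A(t-1)$ has its target in the arc $\{j_t+k:|k|<W\}$. Then

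$$\mathbb P(\mathcal T)=\Big(1-\frac{2W-1}n\Big)^{mnT}\ge\exp\Big(-2mWT\Big(1+\frac{2W}n\Big)\Big). \tag{16}$$

**Lemma 8.** *Conditionally on $\mathcal T$, with probability at least $1-1/W$,*

$$\ln z_{j_T}(T;-1)\ge2aWT-C\big(W^2+T\ln(WT)\big). \tag{17}$$

**Proof.** Given $\mathcal T$, the targets remain independent and are uniform outside the arcs. For $t\le T$, let $Y_i(t)=\mathbb E[y_i(t)\mid\mathcal T]$, extended periodically to $i\in\mathbb Z$. Since $4W\le n$,

$$\kappa Y_i(t)\le Y_i(t-1)+Y_{i-1}(t-1)+2m .$$

Hence $Y_i(t)\le2$ everywhere. For $|i-j_t|<W$, we have

$$\kappa Y_i(t)=Y_i(t-1)+Y_{i-1}(t-1).$$

Because $2\cosh a=\kappa$, this last recursion is also satisfied by

$$B_i(t)=(2/\kappa)^t+4e^{a-2aW}\cosh\big(2a(i-j_0-t/2)\big).$$

Moreover, $B_i(0)\ge1$, and $B_i(t)\ge2$ when $|i-j_t|\ge W$. Induction on $t$ gives $Y_i(t)\le B_i(t)$. In particular, $Y_{j_t}(t)\le Ce^{-2aW}$ once $t\ge2aW/\ln(\kappa/2)$. Thus

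$$\sum_{t=1}^T\ln Y_{j_t}(t)\le-2aWT+C(W^2+T).$$

By Markov's inequality, with conditional probability at least $1-1/W$,

$$\frac1T\sum_{t=1}^T\frac{y_{j_t}(t)}{Y_{j_t}(t)}\le W .$$

On that event, the product of these $T$ ratios is at most $W^T$. At $h=-1$, every term of (15) is nonnegative. Keeping only the path $(j_t)$ gives

$$z_{j_T}(T;-1)\ge\kappa^{-T}(p/T)^{T-1}\prod_{t=1}^Ty_{j_t}(t)^{-1},$$

which proves (17). ∎

**Proof of Theorem 2.** We choose a small $\delta\in(0,1/4)$ below, and then take $n_0$ large and $c\le\delta^2/8$. The constants $C$ do not depend on $\delta$. Put

$$N=\min\{t,n\},\qquad W=\lfloor\delta N\rfloor,\qquad T=\min\{t,\lfloor e^{\delta^2n/4}\rfloor\}.$$

For large $n_0$, we have $T\ge N$, $W\ge4/\delta$, $W^2\le\delta WT$ and $\ln(WT)\le\delta W$. Choose $j_0$ so that $j_T=i$. By Lemma 8, with probability at least $3/4$ given $\mathcal T$,

$$\ln z_i(T;-1)\ge(2a-C\delta)WT. \tag{18}$$

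We first carry (18) forward to time $t$. If $t>T$, then $n\ln t\le T$ for large $n_0$. Positivity at $h=-1$ and Lemma 1(a) give

$$z_i(t;-1)\ge\frac{\kappa^{-2n}}n\,z_i(T;-1).$$

In all cases, $\widehat z_i(t;-1)\ge(2/t)z_i(t;-1)$. These factors are at least $e^{-CT}$. So, after increasing $C$, the bound (18) also holds for $z_i(t;-1)$ and $\widehat z_i(t;-1)$.

We next show that $\mathbb E[L(t)\mid\mathcal T]\le CT$. This is clear if $t=T$, so suppose $t>T$. For $s\ge T$, the matrix $\Phi(s,T)$ is independent of $\mathcal T$ and $y(T)$. Lemma 1(c), applied to $y(T)-\mathbf 1$, gives

$$\mathbb E\big[\,|y_j(s)-[\Phi(s,T)\mathbf 1]_j|\ \big|\ \mathcal T\big]\le2n\lambda^{s-T}.$$

Both quantities in the difference are at least $\kappa^{-n}$. By Lemma 5(a),

$$\mathbb E[1/y_j(s)\mid\mathcal T]\le C+2n\kappa^{2n}\lambda^{s-T}\le C\qquad\text{for }s\ge T+Cn .$$

Summing over $j$ and $s$ yields $\mathbb E[L(t)\mid\mathcal T]\le T+Cn+Cn\ln t\le CT$.

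By Markov's inequality, (18) and $L(t)\le CT$ hold together with conditional probability at least $1/2$. Apply Lemma 7 with $\eta=1/2$, and use (16). For either choice of $P$,

$$\mathbb E|P(h)|^q\ge\tfrac14\exp\big(2(qa-m-C\delta)WT\big).$$

Since $qa>m$, we can choose $\delta$ so that the coefficient is positive. Finally $WT\ge\delta N^2/2$, which proves the theorem. ∎

**Proof of Corollary 1.** For $m\ge4$, we have $q_m>m/\ln(m+2)>2$, and Theorem 1 applies with $q=2$.

For $m\le3$, apply Theorem 2 with $q=2$ at $t=\lfloor\exp(e^{cn})\rfloor$. Some value of $h$ then has mean-square error greater than one at that time, so $T_n>t$. The Remark in Section III gives $T_n\le\exp(e^{O(n)})$. ∎

## V. Proof of Theorem 3

The upper bound follows by summing the moment estimates over nodes and times. For the lower bound, we use arcs small enough that one of them is missed somewhere on the cycle with high probability.

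**Proof of Theorem 3.** Let $1<q<q_m$, and note that $q<2$ because $m\le3$. Apply (14) with its parameter $\epsilon$ smaller than $1-1/q$. This gives

$$\sum_{t\ge1}\sum_i\mathbb E|z_i(t)-u(t-1)|^q\le Cn .$$

Since $|u(t)|\le C$, Markov's inequality shows that $\sup_{t,i}|z_i(t)|\le n^{1/q}\ln n$ with probability tending to one. Taking $q$ close to $q_m$ proves the upper bound.

For the lower bound, fix $\delta\in(0,1)$ and set

$$W=\lfloor(\ln n)^{1/3}\rfloor,\qquad T=\Big\lfloor\frac{(1-\delta)\ln n}{2mW}\Big\rfloor .$$

Consider the events $\mathcal T$ for $\lfloor n/(2W)\rfloor$ starting nodes spaced $2W$ apart. Let $X$ be the number of these events that occur. By (16), $\mathbb EX\ge n^{\delta-o(1)}$.

The arcs are disjoint at each time. Since $1-2x\le(1-x)^2$, the events are pairwise negatively correlated. Hence $\operatorname{Var}X\le\mathbb EX$, and $X\ge\frac12\mathbb EX$ with probability tending to one.

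By Lemma 8, the expected number of events that occur but violate (17) is at most $\mathbb EX/W$. So, with probability tending to one, there is a node $i$, determined by the graph sequence, with

$$\ln z_i(T;-1)\ge\frac{1-\delta}{q_m}\ln n-o(\ln n).$$

Apply Lemma 7 with $\eta=1/W$. The loss is $O(T\ln W)=o(\ln n)$, and the exceptional set of curvatures has probability at most $1/W$. Taking $\delta$ small finishes the proof. ∎

## VI. Conclusion

For gradient-push with stepsize $p/t$ on a directed cycle with $m$ random links per node, the error moments of order $q\in[1,2]$ have a threshold at $q_m$. Below it, the rate under Assumption 1 has constants independent of the network size. Above it, the convergence time can be doubly exponential. With one link, this reconciles the good behavior observed in [1] with the large constants in its analysis.

Several questions remain. We have not treated the critical moment $q=q_m$. For $m\ge4$, Theorem 2 applies to all $q>q_m$, but we have not shown that this threshold is sharp; a proof along our lines would need Lemma 2 for larger $\theta$. It would also be interesting to find the thresholds for other base graphs and for other stepsize rules.
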